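# The Best Approximation Ratio of Convex Pairwise Losses in Multi-Label Learning Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many multi-label algorithms rank labels by minimizing a convex loss of score differences. Gao and Zhou proved that the usual losses of this form are inconsistent, which leaves open how far from the Bayes risk they must stay. We show that the optimal factor is exactly two. For every convex pairwise loss that is bounded below, minimizing the surrogate risk over $q$ labels can give $2-O(q^{-1/2})$ times the Bayes ranking risk. Conversely, a family of linear-exponential losses attains every factor larger than two, with an excess risk bound whose constants do not depend on $q$ for the usual normalization. These losses are not monotone, and this is necessary: every non-increasing convex loss has factor at least $11/5$, and the hinge, least square hinge and exponential losses have no finite factor.

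*Keywords:* Multi-Label Learning, Surrogate Loss, Bayes Consistency, Ranking Loss, Approximation Ratio

## 1. Introduction

In multi-label learning an instance may carry several labels, as when a document covers several topics or a photograph shows several objects. A common goal is to score the relevant labels above the irrelevant ones, and the (partial) ranking loss counts the pairs on which this fails. The count is hard to optimize, so algorithms replace it by a convex function $\phi$ of score differences, such as the exponential loss (Schapire and Singer, 2000) or the hinge loss (Elisseeff and Weston, 2002).

Gao and Zhou (2013) showed that such pairwise surrogates are inconsistent: the surrogate risk can converge to its infimum while the ranking risk stays above the Bayes risk. Their theorems do not measure the gap, and so cannot tell a nearly consistent loss from a useless one. How close to the Bayes risk can a convex pairwise loss be guaranteed to come? This paper gives the exact factor.

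### 1.1. Our Contributions

Let $\rho_q(\phi)$ be the worst-case ratio between the limiting partial ranking risk and the Bayes risk with $q$ labels, and let $\rho(\phi)=\sup_q\rho_q(\phi)$. We prove that the infimum of $\rho(\phi)$ over all convex $\phi$ bounded below equals $2$.

For the lower bound, we show that $\rho_q(\phi)\ge\max\{5/4,\,2-2/\sqrt{q-1}\}$ for $q\ge3$, without assuming differentiability or monotonicity. Theorems 13, 16 and 17 of Gao and Zhou (2013) give only $\rho(\phi)>1$, for differentiable non-increasing losses, the hinge loss and the least square loss.

For the upper bound, we show that $\phi(t)=\varepsilon^6e^t-t$ has ratio at most $2+50\varepsilon$ for small $\varepsilon$. This follows from a non-asymptotic inequality valid for every scoring function.

We also show that non-increasing losses cannot approach the optimum. Their ratio is at least $11/5$, and that of the logistic loss is at least $17/5$.

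### 1.2. Related Work

The closest work is Gao and Zhou (2013), which follows the inconsistency results of Duchi et al. (2010) for general ranking. From these papers we take the method of fixing a wrongly ordered score vector and solving the optimality conditions for a distribution.

Outside the class of pairwise losses, consistency is possible with univariate losses (Dembczyński et al., 2012) or a regularized linear loss (Gao and Zhou, 2013). Pairwise losses remain of interest: Wu et al. (2021) found that they have better generalization bounds and better empirical results than the consistent univariate losses. Recent work on multi-label surrogates (Mao et al., 2024; Zhang, 2026) concerns losses on predicted label sets.

Struminsky et al. (2018) quantified inconsistency additively, for a quadratic surrogate in structured prediction. A factor of two also occurs in deterministic reductions from ranking to classification (Balcan et al., 2008; Ailon and Mohri, 2008). That factor compares two regrets, whereas ours compares a risk with the Bayes risk.

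The linear-exponential loss comes from estimation theory (Varian, 1975). Lemma 7 uses an idea of Atkins et al. (1998): the Laplacian of a suitably ordered matrix preserves monotone vectors, which permits a Perron–Frobenius argument.

### 1.3. Organization

Section 2 fixes the notation. Section 3 states the main theorem and proves the lower bound. Section 4 proves the upper bound, and Section 5 treats non-increasing losses. Section 6 contains the deferred proofs, and Section 7 concludes.

## 2. Preliminaries

An example is a pair $(x,y)\in\mathcal X\times\{-1,+1\}^q$, and we identify $y$ with its set of relevant labels. Fix arbitrary penalties $a_y>0$ for non-constant $y$; constant $y$ incurs no loss. For $f\in\mathbb R^q$, the partial ranking loss and the pairwise surrogate are

$$L(f,y)=a_y\sum_{y_i>y_j}\Big(I[f_i<f_j]+\tfrac12I[f_i=f_j]\Big),\qquad \Psi(f,y)=a_y\sum_{y_i>y_j}\phi(f_i-f_j).$$

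Throughout, $\phi:\mathbb R\to\mathbb R$ is convex and bounded below. For measurable $f:\mathcal X\to\mathbb R^q$, the expected losses are $R(f)$ and $R_\Psi(f)$. Their infima $R^*$ and $R_\Psi^*$ are the expectations of the conditional infima. Put $A=\max_ya_y|\{(i,j):y_i>y_j\}|$. The usual penalty gives $A=1$.

Fix $x$ and let $p_y=\Pr(y\mid x)$. Write $Y_i=I[y_i=+1]$ and $\langle X\rangle=\sum_yp_ya_yX(y)$, summing over non-constant $y$. Define

$$m_i=\langle Y_i\rangle,\qquad w_{ij}=\langle Y_i(1-Y_j)\rangle,\qquad n_{ij}=\min(w_{ij},w_{ji}).$$

Since $w_{ij}-w_{ji}=m_i-m_j$, we have $w_{ij}=n_{ij}+(m_i-m_j)_+$. Ranking by $m$ is therefore optimal for every pair. Put

$$N=\sum_{i<j}n_{ij},\qquad D(f)=\sum_{(i,j):\,f_i\le f_j}(m_i-m_j)_+,\qquad W(f)=\sum_{i,j}w_{ij}\,\phi(f_i-f_j).$$

Here $N$ is the conditional Bayes risk, and $W$ is the conditional surrogate risk, with infimum $W^*$. The conditional partial ranking risk is at most $N+D(f)$, with equality if no two labels with different values of $m$ are tied.

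## 3. Approximation Ratio of Convex Pairwise Losses

**Definition 1.** The approximation ratio $\rho_q(\phi)$ is the least $\rho\ge1$ such that, for every distribution with $q$ labels and every sequence of scoring functions,

$$R_\Psi(f^{(n)})\to R_\Psi^*\quad\text{implies}\quad\limsup_nR(f^{(n)})\le\rho R^*.$$

It is $\infty$ if there is no such $\rho$. We set $\rho(\phi)=\sup_q\rho_q(\phi)$.

Consistency means $\rho_q(\phi)=1$. Our main result is the following.

**Theorem 2.** *The infimum of $\rho(\phi)$ over all convex $\phi$ bounded below equals $2$.*

This follows from Theorems 3 and 5. Our lower bounds also hold for the ranking loss, which counts ties as full errors and has the same Bayes risk. Our upper bound holds for the ranking loss once ties are broken by any rule, because it controls $N+D(f)$.

**Theorem 3.** *For every convex $\phi$ bounded below and every $q\ge3$,*

$$\rho_q(\phi)\ge\max\Big\{\frac54,\ 2-\frac2{\sqrt{q-1}}\Big\}.$$

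We begin with a lemma used in all the lower bounds.

**Lemma 4.** *Give non-negative weights, not all zero, to the nonempty proper label sets, and use them in place of $p_ya_y$. A vector $f$ minimizes $W$ if and only if there are $g_{ij}\in-\partial\phi(f_i-f_j)$ with*

$$\sum_jw_{ij}g_{ij}=\sum_jw_{ji}g_{ji}\quad\text{for every }i.\tag{1}$$

*In that case $\rho_q(\phi)\ge1+D(f)/\bar N$ for every positive $\bar N\ge N$.*

*Proof:* Eqn. (1) is the condition $0\in\partial W(f)$. Take a single instance, with $p_ya_y$ proportional to the given weights. The vectors $f-m/n$ have surrogate risk tending to the minimum. For large $n$ their partial ranking risk is $N+D(f)$, up to the common scale factor. Hence $N+D(f)\le\rho_q(\phi)N$ whenever $\rho_q(\phi)$ is finite. □

*Proof of Theorem 3:* Let $g_0=-\phi'_+(0)$, where $\phi'_+$ is the right derivative. If $g_0\le0$, then $\inf\phi$ is approached on $(-\infty,0]$. With all weight on the set $\{1\}$, the Bayes risk is zero, while some minimizing sequence has $f_1\le f_j$ for all $j$. Thus $\rho_q(\phi)=\infty$.

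Suppose $g_0>0$ and take $\gamma\in(0,g_0)$. The function $\phi(t)+\gamma t$ has negative right derivative at $0$ and tends to infinity as $t\to\infty$. It therefore has a minimizer $T>0$, and $\gamma\in-\partial\phi(T)$. Choose $G\in-\partial\phi(-T)$, so that $G\ge g_0$.

Split the labels into $\{1\}$, $B$ and $C$, with $|B|=b\ge1$ and $|C|=d\ge1$. Let $f=T$ on $\{1\}\cup B$ and $f=0$ on $C$. Give weights $1+\delta$, $\pi$ and $1$ to the sets $\{1\}$, $\{1\}\cup B$ and $B\cup C$, respectively. Use $g_{ij}=g_0,\gamma,G$ for the differences $0,T,-T$. Eqn. (1), on $B$ and at label $1$, becomes

$$\pi d\gamma=\delta g_0,\qquad b\delta g_0+d(1+\delta+\pi)\gamma=dG.$$

These equations have a positive solution, with

$$\delta=\frac{d(G-\gamma)}{(b+1)g_0+d\gamma}.$$

The equations on $C$ follow, since they are identical and the sum of all $q$ equations is an identity.

Now $D(f)\ge b\delta$ and $N\le b+d$, so Lemma 4 gives

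$$\rho_q(\phi)\ge1+\frac{bd\,(G-\gamma)}{(b+d)\big((b+1)g_0+d\gamma\big)}.\tag{2}$$

Letting $\gamma\to0$ yields $\rho_q(\phi)\ge1+\big(1-\frac1{b+1}\big)\big(1-\frac b{q-1}\big)$. The choices $b=1$ and $b=\lfloor\sqrt{q-1}\rfloor$ give the two bounds. □

Eqn. (2) says more for particular losses. For $\phi(t)=e^{-t}$ we have $G=1/\gamma$, so already $\rho_3(\phi)=\infty$. For $\phi(t)=(1-t)^2$ we have $G/g_0\to2$, so $\rho(\phi)\ge3$.

## 4. Approximation Ratio of the Linear-Exponential Loss

**Theorem 5.** *Let $0<\varepsilon\le1/100$ and $\phi(t)=\varepsilon^6e^t-t$. For every $q$, every distribution and every measurable $f$,*

$$R(f)\le(2+50\varepsilon)\,R^*+100\sqrt{A\,\big(R_\Psi(f)-R_\Psi^*\big)}.$$

*In particular, $\rho(\phi)\le2+50\varepsilon$.*

The linear part of $\phi$ pushes the labels toward the Bayes order. The exponential part matters only for a top group and a bottom group of labels. We charge the errors inside these groups to the terms $n_{ij}$ of the Bayes risk, so that each term is charged essentially at most once.

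### 4.1. Reduction to an Ordered Minimizer

Put $\eta=\varepsilon^6$. Fix $x$ and $f\in\mathbb R^q$, and assume that some $w_{ij}$ is positive, since otherwise all conditional risks vanish. Number the labels so that $f_1\le\dots\le f_q$, listing tied labels in decreasing order of $m$. With $D=D(f)$,

$$D=\sum_{i<k}(m_i-m_k)_+,\qquad N+D=\sum_{i<k}w_{ik}.$$

The graph of pairs with $w_{ij}+w_{ji}>0$ contains a spanning complete bipartite graph, so it is connected. Since $\phi$ tends to infinity at both ends, $W$ has a minimizer $u$ over the cone $u_1\le\dots\le u_q$, and $W(u)\le W(f)$.

Let $c_{ij}=\eta e^{u_i-u_j}$, let $F=-\nabla W(u)$, and let $\bar m$ be the mean of the $m_i$. Differentiation gives

$$q(m_i-\bar m)=F_i+\sum_j(c_{ij}w_{ij}-c_{ji}w_{ji}).\tag{3}$$

Let $\mathcal H$ be the space of vectors $h$ with $h_i=h_k$ whenever $u_i=u_k$. Small perturbations of $u$ along $\mathcal H$ stay in the cone, so $F$ is orthogonal to $\mathcal H$. Define

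$$\alpha_i=\frac1q\sum_jc_{ij},\qquad\beta_i=\frac1q\sum_jc_{ji},\qquad\lambda=\sum_i\alpha_i=\sum_i\beta_i,$$

where the sums include $j=i$. Then $\alpha$ is non-decreasing, $\beta$ is non-increasing, and

$$c_{ij}=q\alpha_i\beta_j/\lambda=\eta\,\alpha_i/\alpha_j.\tag{4}$$

We measure error terms by

$$\xi=\varepsilon(N+D)+\|F\|_1,\qquad e_{ik}=(|F_i|+|F_k|)/q,$$

and note that $\sum_{i<k}e_{ik}\le\|F\|_1$. Lemmas 6–11 are proved in Section 6.

**Lemma 6.** $\|F\|_1\le4\sqrt{A\,(W(f)-W^*)}$.

**Lemma 7.** *Every $h\in\mathcal H$ satisfies*

$$\sum_{i<k}c_{ki}(h_k-h_i)^2\le q\sum_ih_i^2-\Big(\sum_ih_i\Big)^2.\tag{5}$$

*Moreover, $\alpha_i<1$ and $\beta_i<1$ for all $i$.*

**Lemma 8.** *For $i<k$, we have $w_{ik}-n_{ik}=(m_i-m_k)_+\le(\alpha_i+\beta_k)w_{ik}+e_{ik}$.*

### 4.2. Charging the Errors to the Bayes Risk

Let $U=\{i:\alpha_i>\varepsilon\}$ and $V=\{i:\beta_i>\varepsilon\}$, and let $M$ contain the remaining labels. Then $U$ is a final segment and $V$ is an initial segment. They are disjoint, because $\alpha_i\beta_i=\eta\lambda/q<\varepsilon^2$. By Eqn. (4) and Lemma 7,

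$$c_{jk}\le\varepsilon^5\quad\text{for all }j\text{ and all }k\in U.\tag{6}$$

Write $N_U,D_U$ for the parts of $N,D$ from pairs inside $U$, and likewise for $V$. For $i\in U$ put

$$r_i=\frac1{q(1-\alpha_i)},\qquad o_i=\frac{\alpha_i}{1-\alpha_i},\qquad\sigma=\sum_{i\in U}r_i,\qquad\Omega=\sum_{i\in U}o_i.$$

Define the *load* of label $j$ by $z_j=(1-2\varepsilon)\Omega\beta_j/\lambda$ for $j\notin U$ and $z_j=0$ for $j\in U$. Let $\hat z_j=\min(1,2z_j)$ and $Z=\sum_{i\in U}(1-Y_i)$.

The next three lemmas bound the loads, express $D_U$ through them, and move the part of each load exceeding one to other labels. They are trivial when $U$ is empty, with $Q=\Gamma=0$.

**Lemma 9.** *We have $\sigma\le2$, $\ \Omega\le2q$, $\ \Omega/2\le\sum_jz_j\le\Omega$, and $\sum_jz_j^2\le(1-\varepsilon)\sum_jz_j$.*

**Lemma 10.** *There is a function $Q$ of $y$ such that $0\le Q\le Z$, $\ \langle Q^2\rangle\le N_U/4$, and*

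$$D_U\le\Big\langle Q\sum_jz_jY_j\Big\rangle+4\xi.$$

**Lemma 11.** *There are $\theta_{jl}\in[0,1/(2\varepsilon\lambda)]$ such that $\Gamma=\sum_{j<l}\theta_{jl}Y_j(1-Y_l)$ satisfies*

$$\sum_jz_jY_j\le\sum_j\hat z_jY_j+\Gamma,\qquad\langle\Gamma^2\rangle\le\sum_{j<l}\hat z_l\,n_{jl}+\xi.$$

*Proof of Theorem 5:* Replace $Y$ by $1-Y$ and $u$ by $-u$, and reverse the numbering. This preserves $N$, $D$ and $\xi$, and exchanges $\alpha$ with $\beta$ and $U$ with $V$. Mark the resulting quantities with a prime. Thus $Z'=\sum_{j\in V}Y_j$, the load $z'_i$ equals $(1-2\varepsilon)\Omega'\alpha_i/\lambda$ outside $V$ and zero on $V$, and

$$D_V\le\Big\langle Q'\Big(\sum_l\hat z'_l(1-Y_l)+\Gamma'\Big)\Big\rangle+4\xi,\qquad\langle\Gamma'^2\rangle\le\sum_{j<l}\hat z'_j\,n_{jl}+\xi.$$

Call a pair $j<l$ *mixed* if it lies neither inside $U$ nor inside $V$. Such a pair has $\alpha_j,\beta_l\le\varepsilon$, so Lemma 8 gives

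$$D-D_U-D_V=\sum_{\text{mixed}}(w_{jl}-n_{jl})\le2\xi.\tag{7}$$

Since $(Z-Q)(Z'-Q')\ge0$, we have $QZ'+Q'Z\le ZZ'+(Q^2+Q'^2)/2$. Consequently

$$Q\sum_j\hat z_jY_j+Q'\sum_l\hat z'_l(1-Y_l)\le ZZ'+Z\sum_{j\in M}\hat z_jY_j+Z'\sum_{l\in M}\hat z'_l(1-Y_l)+\frac{Q^2+Q'^2}2.$$

Apply $\langle\cdot\rangle$. The first three terms become sums of $w_{jl}$ over distinct mixed pairs, with coefficients at most one. By Eqn. (7), replacing $w_{jl}$ by $n_{jl}$ in them costs at most $2\xi$. Combining this with Eqn. (7) and Lemmas 10 and 11, we obtain

$$\begin{aligned}D\le{}&\sum_{j\in V,\,l\in U}n_{jl}+\sum_{j\in M,\,l\in U}\hat z_jn_{jl}+\sum_{j\in V,\,l\in M}\hat z'_ln_{jl}+\frac{N_U+N_V}8\\&+\langle Q\Gamma+Q'\Gamma'\rangle+12\xi.\end{aligned}\tag{8}$$

We claim that $D\le N+20\xi$, and distinguish two cases.

*Case 1: $\min(z_l,z'_l)\le\varepsilon$ for every $l\in M$.* From $Q\Gamma\le Q^2+\Gamma^2/4$ and its primed version,

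$$\langle Q\Gamma+Q'\Gamma'\rangle\le\frac{N_U+N_V}4+\frac14\sum_{j<l}(\hat z_l+\hat z'_j)n_{jl}+\frac\xi2.$$

After substitution into Eqn. (8), the coefficient of $n_{jl}$ is:

- at most $5/8$ for pairs inside $U$, inside $V$ or inside $M$;
- $1$ for $j\in V$, $l\in U$;
- $\hat z_j+\hat z'_j/4\le1+\varepsilon/2$ for $j\in M$, $l\in U$;
- $\hat z'_l+\hat z_l/4\le1+\varepsilon/2$ for $j\in V$, $l\in M$.

Hence $D\le N+13\xi$.

*Case 2: $z_l>\varepsilon$ and $z'_l>\varepsilon$ for some $l\in M$.* Using $\alpha_l\beta_l=\eta\lambda/q$ and $\Omega\le2q$,

$$\varepsilon^2<\frac{\Omega\Omega'\alpha_l\beta_l}{\lambda^2}\le\frac{2\eta\Omega'}\lambda,\qquad\text{so}\qquad\lambda\le2\varepsilon^4\Omega'.$$

Each $i\in U$ has $z'_i\ge\varepsilon\Omega'/(2\lambda)$, and $\sum_iz_i'^2\le\Omega'$ by Lemma 9. Therefore

$$Q\le|U|\le\frac{4\lambda^2}{\varepsilon^2\Omega'}\le8\varepsilon^2\lambda.$$

It follows that $Q\theta_{jl}\le4\varepsilon$, and so $\langle Q\Gamma\rangle\le4\varepsilon(N+D)\le4\xi$. By symmetry, $\langle Q'\Gamma'\rangle\le4\xi$. The first line on the right of Eqn. (8) is at most $N$, which proves the claim.

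The claim says that $(1-20\varepsilon)(N+D)\le2N+20\|F\|_1$. Since $\varepsilon\le1/100$, Lemma 6 gives

$$N+D\le(2+50\varepsilon)N+100\sqrt{A\,(W(f)-W^*)}.$$

Taking expectations over $x$ and applying Jensen's inequality completes the proof. □

## 5. Approximation Ratio of Non-Increasing Losses

The loss in Theorem 5 penalizes very large correct margins. We now show that every loss with ratio close to two must do so.

Let $\phi$ be non-increasing. By the proof of Theorem 3, its ratio is infinite unless $g_0=-\phi'_+(0)>0$. In that case define

$$\kappa=\lim_{t\to-\infty}\phi'_+(t)/\phi'_+(0)\in[1,\infty].$$

**Theorem 12.** *If $\phi$ is convex, non-increasing and bounded below, with $g_0>0$, then $\rho(\phi)\ge1+\frac65\kappa\ge\frac{11}5$.*

*Proof:* Assume $\inf\phi=0$, and fix $t_0>0$ with $\phi(t_0)>0$. Fix $\kappa'\in(0,\kappa)$ and an integer $s\ge1$ such that $-\partial\phi(t)\subseteq[\kappa'g_0,\infty)$ for $t\le-st_0$.

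For $n>2s+1$, take $n-1$ blocks of $n$ labels. Split block $k$ into $L_k$ of size $k$ and $H_k$ of size $n-k$, and let $J_k$ be the union of the blocks after block $k$. Give weight $1$ to $\bigcup_kL_k$, a large weight $P$ to each nonempty $J_k$, and weight

$$\delta_k=\frac{\kappa'}n\Big(\sum_{l\le k-s}|L_l|+\sum_{l\ge k+s}|H_l|\Big)>0$$

to each $H_k\cup J_k$.

The directed graph of pairs with $w_{ij}>0$ is strongly connected, and $\phi(t)\to\infty$ as $t\to-\infty$. Hence $W$ has a minimizer $f$. By convexity and symmetry, we may take $f$ constant on each $L_k$ and each $H_k$. Let $g_{ij}\ge0$ satisfy Eqn. (1), and let $P\to\infty$ with $n$ fixed.

*The blocks separate.* Let $i$ lie in a later block than $j$. Comparison with the vector equal to $kT$ on block $k$, for any $T>0$, gives

$$P\phi(f_i-f_j)\le W(f)\le C_1P\phi(T)+C_2(T),$$

where $C_1$ and $C_2(T)$ do not depend on $P$, and $C_1$ does not depend on $T$. So $\phi(f_i-f_j)\to0$, and eventually $f_i-f_j>t_0$. Labels at least $s$ blocks apart then differ by more than $st_0$.

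We also have $g_{ij}\to0$. If $\phi$ is everywhere positive, this holds because $f_i-f_j\to\infty$. Otherwise choose $T$ with $\phi(T)=0$. Then $W(f)$ is bounded, and hence so is $g_{ji}$ for every such pair with $w_{ji}>0$. Summing Eqn. (1) over $J_k$ gives $P\sum_{i\in J_k,\,j\notin J_k}g_{ij}=O(1)$.

*No block is ordered correctly.* Suppose $f_i>f_l$ for $i\in H_k$ and $l\in L_k$. Define the force of a set $E$ on a label $v$ to be $\sum_{j\notin E}g_{vj}$ if $v\in E$, and $-\sum_{j\in E}g_{jv}$ otherwise. Eqn. (1) says that the weighted forces on each label sum to zero. The force on $i$ minus the force on $l$ is:

- at most $0$ for a set containing both labels or neither, by monotonicity of $\partial\phi$;
- at most $ng_0+o(1)$ for $H_k\cup J_k$;
- at most $-ng_0\delta_k-g_{li}\le-ng_0\delta_k-g_0$ for $\bigcup_kL_k$.

The weighted total is at most $-g_0+o(1)$, a contradiction for large $P$.

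Thus $f_i\le f_l$ for all such pairs, while $m_i-m_l=\delta_k-1$. As $n\to\infty$,

$$D(f)\ge\sum_kk(n-k)(\delta_k-1)\sim\kappa'n^4\int_0^1t(1-t)\frac{t^2+(1-t)^2}2\,dt=\frac{\kappa'n^4}{20}.$$

The increasing order $L_1,H_1,L_2,H_2,\dots$ errs only on the set $\bigcup_kL_k$, so

$$N\le\sum_{l\le k}l(n-k)\sim\frac{n^4}{24}.$$

Lemma 4 gives $\rho(\phi)\ge1+6\kappa'/5$, and we let $\kappa'\to\kappa$. □

The logistic loss has $\kappa=2$, and the least square hinge loss has $\kappa=\infty$. The hinge loss has $\kappa=1$, but its ratio is infinite as well.

**Theorem 13.** *For $\phi(t)=\max(0,1-t)$ and even $q\ge4$, we have $\rho_q(\phi)\ge1+q/4$.*

*Proof:* Give weight $i$ to $\{i+1,\dots,q\}$ for $1\le i<q$, and weight $1$ to $\{1,\dots,q-1\}$. Let $f_i=\lceil i/2\rceil$. We may choose $g_{ij}=0$ when $i\ge j+2$, and $g_{ij}=1$ otherwise. Both sides of Eqn. (1) then equal $\min(i,q-1)$. Here $N\le q-1$ and

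$$D(f)\ge\sum_{i\text{ odd}}(m_{i+1}-m_i)=q^2/4-1\ge q(q-1)/4.$$

Lemma 4 completes the proof. □

## 6. Proofs of Lemmas

We use the notation of Section 4. In Sections 6.4–6.6, $U$ is nonempty.

### 6.1. Proof of Lemma 6

Let $S=\sum_{i,j}w_{ij}\le A$. The numbers $c_{ij}-1$ and $u_i-u_j-\ln(1/\eta)$ have the same sign. Since $u\in\mathcal H$,

$$0=-\sum_iF_iu_i=\sum_{i,j}w_{ij}(c_{ij}-1)(u_i-u_j)\ge\ln(1/\eta)\sum_{i,j}w_{ij}(c_{ij}-1).$$

Thus $\sum w_{ij}c_{ij}\le S$, and $\|F\|_1\le2\sum w_{ij}(1+c_{ij})\le4S$.

Let $h_i=\operatorname{sgn}F_i$ and $s=\|F\|_1/(8S)\le1/2$. Using $e^t-1-t\le t^2$ for $|t|\le1$,

$$W^*\le W(u+sh)\le W(u)-s\|F\|_1+4s^2S\le W(f)-\frac{\|F\|_1^2}{16S}.\qquad\square$$

### 6.2. Proof of Lemma 7

Define $(\mathcal Th)_i=\sum_j\eta e^{|u_i-u_j|}(h_i-h_j)$ and $\mu(h)=\sum_i(m_i-\bar m)h_i$. The symmetric operator $\mathcal T$ preserves $\mathcal H$. It also preserves the cone $\mathcal K$ of non-decreasing vectors in $\mathcal H$, because each summand is then non-decreasing in $i$.

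Let $h\in\mathcal K$. Multiplying Eqn. (3) by $h_i$ and summing gives

$$q\mu(h)=\sum_{i<k}(c_{ki}w_{ki}-c_{ik}w_{ik})(h_k-h_i).$$

For $i<k$ we have $c_{ik}\le\eta\le c_{ki}$. Therefore

$$q\mu(h)\ge\sum_{i<k}c_{ki}(m_k-m_i)(h_k-h_i)=\mu(\mathcal Th),$$

$$q\mu(h)\ge\eta\sum_{i<k}(m_k-m_i)(h_k-h_i)=\eta q\mu(h).$$

The second inequality is strict for non-constant $h$. Indeed, connectedness supplies a pair with $w_{ik}+w_{ki}>0$ and $h_i<h_k$, and this pair has $c_{ik}<\eta<c_{ki}$. So $\mu$ is positive on the non-constant vectors of $\mathcal K$. Decomposing $h$ into a constant and step vectors shows that $\mu(h)\ge\mu_0(h_q-h_1)$ on $\mathcal K$, for some $\mu_0>0$.

The first inequality gives $\mu(\mathcal T^nh)\le q^n\mu(h)$. The coordinates of $\mathcal T^nh$ sum to zero for $n\ge1$, so $\|\mathcal T^nh\|=O(q^n)$ as $n\to\infty$. Since $\mathcal K$ spans $\mathcal H$, every eigenvalue of $\mathcal T$ on $\mathcal H$ is at most $q$. Applying this to $h\in\mathcal H$ minus its mean gives Eqn. (5).

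Finally, let $h$ be the indicator of $K=\{i:u_i=u_q\}$. Eqn. (5) gives $\sum_{j\notin K}c_{qj}\le q-|K|$, so $q\alpha_q\le q-(1-\eta)|K|<q$. By symmetry $\beta_1<1$, and monotonicity gives the remaining bounds. □

### 6.3. Proof of Lemma 8

Subtract Eqn. (3) for $k$ from Eqn. (3) for $i$. Since $c_{kj}\ge c_{ij}$ and $c_{ji}\ge c_{jk}$,

$$\begin{aligned}q(m_i-m_k)&\le qe_{ik}+\sum_jc_{ij}(w_{ij}-w_{kj})+\sum_jc_{jk}(w_{jk}-w_{ji})\\&=qe_{ik}+\Big\langle(Y_i-Y_k)\sum_j\big(c_{ij}(1-Y_j)+c_{jk}Y_j\big)\Big\rangle.\end{aligned}\tag{9}$$

The inner sum lies between $0$ and $q(\alpha_i+\beta_k)$, and $Y_i-Y_k\le Y_i(1-Y_k)$. The lemma follows. □

### 6.4. Proof of Lemma 9

For all $j$, put $b_j=\sum_{i\in U}r_ic_{ij}=\Omega\beta_j/\lambda$, and let $B=\sum_{j\notin U}b_j$. From $o_i=qr_i-1=q\alpha_ir_i$ we get $\Omega=q\sigma-|U|$ and $\Omega\ge\varepsilon q\sigma$. Eqn. (6) then gives

$$0\le\Omega-B=\sum_{j\in U}b_j\le\varepsilon^5q\sigma\le\varepsilon^4\Omega.$$

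Hence $\sum_jz_j=(1-2\varepsilon)B$ lies in $[\Omega/2,\Omega]$.

Apply Eqn. (5) with $h_i=r_i$ on $U$ and $h_j=-\zeta_j/q$ outside $U$, where $\zeta_j$ depends only on $u_j$. We bound its left side from below. By Eqn. (6), the pairs inside $U$ contribute at least $\sum_{i,k\in U}c_{ik}r_i^2-\varepsilon^5\sigma^2$. A pair $i\in U$, $j\notin U$ contributes at least $c_{ij}(r_i^2+2r_i\zeta_j/q)$. The other pairs contribute non-negative terms. Since $q(1-\alpha_i)r_i^2=r_i$, we obtain

$$\Big(\sigma-\frac1q\sum_{j\notin U}\zeta_j\Big)^2\le\sigma+\varepsilon^5\sigma^2+\frac1q\sum_{j\notin U}(\zeta_j^2-2b_j\zeta_j).$$

The choice $\zeta=0$ gives $\sigma\le1/(1-\varepsilon^5)\le2$, and hence $\Omega\le2q$.

For $\zeta_j=b_j-1$, the left side is $(1+(\Omega-B)/q)^2\ge1+2(\Omega-B)/q$, and $\zeta_j^2-2b_j\zeta_j=1-b_j^2$. Multiplying by $q$ and rearranging,

$$\sum_{j\notin U}b_j^2\le2B-\Omega+\varepsilon^5q\sigma^2\le B+2\varepsilon^4\Omega\le(1+\varepsilon)B.$$

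The last assertion follows from $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$. □

### 6.5. Proof of Lemma 10

Let $\mathcal P$ be the set of pairs $i<k$ in $U$ with $m_i>m_k$, and define

$$Q=\frac1\Omega\sum_{(i,k)\in\mathcal P}o_i(1-Y_i)Y_k.$$

Since $o_i\le o_k$ for $i<k$, we have $Q\le Z$. The Cauchy–Schwarz inequality gives

$$Q^2\le\Big(\sum_{\mathcal P}(1-Y_i)Y_k\Big)\frac{\big(\sum_{i\in U}o_i(1-Y_i)\big)\big(\sum_{k\in U}o_kY_k\big)}{\Omega^2}\le\frac14\sum_{\mathcal P}(1-Y_i)Y_k.$$

On $\mathcal P$ we have $w_{ki}=n_{ik}$, so $\langle Q^2\rangle\le N_U/4$.

For $(i,k)\in\mathcal P$, Eqn. (9) rearranges to

$$m_i-m_k\le r_i(|F_i|+|F_k|)+r_i\sum_j(c_{ij}-c_{jk})\langle(Y_k-Y_i)Y_j\rangle.$$

We sum over $\mathcal P$, using $\sum_{i\in U}r_i=\sigma\le2$ and $(q-i+1)r_i\le\sigma$. The latter holds because $r$ is non-decreasing. There are three kinds of terms.

- The terms containing $F$ total at most $2\sigma\|F\|_1\le4\|F\|_1$.
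- The terms with coefficient $c_{ij}$ and $j\notin U$ total at most $\langle Q\sum_{j\notin U}b_jY_j\rangle$, with $b_j$ as in Section 6.4. This uses $r_ic_{ij}=o_ib_j/\Omega$ and $Y_k-Y_i\le(1-Y_i)Y_k$.
- For each $j$, the remaining coefficient has absolute value at most $\varepsilon^5r_i$, by Eqn. (6). The quantity $|\langle(Y_k-Y_i)Y_j\rangle|$ is at most $w_{ji}+w_{jk}$, which we use for $j<i$. It is also at most $\max(w_{ik},w_{ki})=w_{ik}$, which we use for $j\ge i$.

The terms of the third kind therefore total at most

$$\varepsilon^5\sum_{(i,k)\in\mathcal P}r_i\Big(\sum_{j<i}w_{ji}+\sum_{j<i}w_{jk}+(q-i+1)w_{ik}\Big)\le3\varepsilon^5\sigma(N+D).$$

Multiplying the resulting bound on $D_U$ by $1-2\varepsilon$, and using $D_U\le N+D$, gives

$$D_U\le\Big\langle Q\sum_jz_jY_j\Big\rangle+(2\varepsilon+6\varepsilon^5)(N+D)+4\|F\|_1.$$

The last two terms total at most $4\xi$. □

### 6.6. Proof of Lemma 11

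Let $\tau_l=z_l(1-z_l)_+$ and $\Delta=\sum_l\tau_l$. Lemma 9 gives

$$\Delta\ge\sum_jz_j(z_j-1)_++\varepsilon\Omega/2.$$

In particular, $\sum_j(z_j-1)_+$ and $\sum_j(z_j-1)_+^2$ are both at most $\Delta$. Set $\theta_{jl}=(z_j-1)_+\tau_l/\Delta$. Since $z_j\le\Omega/\lambda$ and $\tau_l\le1/4$, we have $\theta_{jl}\le1/(2\varepsilon\lambda)$. If $\theta_{jl}>0$, then $z_j>1>z_l>0$, so $j<l$ and both labels lie outside $U$.

We have $\sum_l\theta_{jl}=(z_j-1)_+$ and $\sum_j\theta_{jl}\le\tau_l$. Using $Y_j\le Y_l+Y_j(1-Y_l)$,

$$\sum_jz_jY_j\le\sum_j\big(\min(z_j,1)+\tau_j\big)Y_j+\Gamma\le\sum_j\hat z_jY_j+\Gamma.$$

By the Cauchy–Schwarz inequality,

$$\Gamma^2\le\Big(\sum_{j,l}\frac{(z_j-1)_+^2\tau_l}{\Delta^2}\Big)\sum_{\theta_{jl}>0}\tau_lY_j(1-Y_l)\le\sum_{\theta_{jl}>0}\tau_lY_j(1-Y_l).$$

When $\theta_{jl}>0$, we have $\alpha_j\le\varepsilon$ and $\beta_l=z_l\beta_j/z_j<z_l$. Lemma 8 therefore gives $(1-z_l)w_{jl}\le n_{jl}+\varepsilon w_{jl}+e_{jl}$. Multiplying by $z_l\le\hat z_l\le1$ and summing proves the bound on $\langle\Gamma^2\rangle$. □

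## 7. Conclusion and Future Work

Convex pairwise losses can guarantee any factor above two times the Bayes ranking risk, uniformly in the number of labels, and no factor below two. Approaching this optimum requires a loss that is not monotone. Table 1 collects the results.

**Table 1.** Approximation ratios with respect to the partial ranking loss.

| Loss $\phi$ (convex, bounded below) | Gao and Zhou (2013) | This paper |
|---|---|---|
| arbitrary | not covered | $\rho\ge2$ |
| $\varepsilon^6e^t-t$, $\ \varepsilon\le1/100$ | not covered | $2\le\rho\le2+50\varepsilon$ |
| non-increasing | $\rho>1$ if differentiable | $\rho\ge11/5$ |
| least square | $\rho>1$ | $\rho\ge3$ |
| logistic | $\rho>1$ | $\rho\ge17/5$ |
| hinge, least square hinge, exponential | $\rho>1$ | $\rho=\infty$ |

We have not determined whether a single loss has ratio exactly two, nor the exact optimum among non-increasing losses. The constants in Theorem 5 are not optimized. It would be useful to know the ratio of $\eta e^t-t$ for moderate $\eta$, and to study this loss empirically and under restricted function classes.
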